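\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teor}{Theorem}
\newtheorem{utv}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{sled}{Corollary}

\title{Bounds on the number of steps for solving the subset sum problem
by branching on general disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
With branching on single variables, the worst-case complexity of the Branch-and-Bound method
for the subset sum problem with $n$ variables is of order $2^n/\sqrt n$. We allow the method to branch on any
disjunction $\pi x\le\pi_0\vee\pi x\ge\pi_0+1$ with integer coefficients, whether or not it cuts off the
optimum of the linear relaxation, and we count the nodes of the tree. We prove that every subset sum problem and
every knapsack problem is then solved in $O(n2^{n/2})$ steps, with coefficients of polynomial length.
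Every Boolean program with $m$ linear constraints has a tree of size $2^{n/2+o(n)}$ if $m=o(n)$, and of size
$O(2^{(1-\varepsilon)n})$ if $m\le cn$, where $\varepsilon>0$ depends on~$c$. If a disjunction may contain
at most $k\le n/2$ variables, then $O(k2^{n-k})$ steps suffice for the knapsack problem, while for
$k\ge\sqrt n$ some subset sum problems require $2^{n-O(\sqrt{nk\log(2n/k)})}$ steps, whatever the
coefficients. Thus the base~2 in the worst-case complexity can be lowered if and only if disjunctions
with a linear number of variables are allowed.
\end{abstract}

\section{Introduction}

The Branch-and-Bound method solves a discrete optimization problem by decomposing it into subproblems until
each of them can be discarded. Its complexity is the number of subproblems processed, which we also call
the number of steps. The classical test case for worst-case bounds on this number is the
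{\em subset sum problem}
\begin{equation}
\label{eq:ssum}
\begin{array}{l}
\mbox{maximize } \sum_{i=1}^n w_ix_i,\\
\mbox{subject to } \sum_{i=1}^n w_ix_i\le C,\quad x\in\{0,1\}^n,
\end{array}
\end{equation}
with positive integers $w_1,\dots,w_n$ and $C$.

For decomposition along single variables the worst case is known. Jeroslow~\cite{Jeroslow} gave an exponential
lower bound. Finkelshtein~\cite{Finkel} exhibited problems that require
$2\binom{n+1}{\lfloor n/2\rfloor+1}-1$ steps, and Grishukhin~\cite{Grish} proved the same upper bound for
decomposition along the heaviest free variable. Kolpakov and Posypkin~\cite{KP} refined the upper bound
in terms of the number of items that fit into the knapsack. Thus the best choice of variables saves only a
factor of order $\sqrt n$ over complete enumeration. Chv\'atal~\cite{Chvatal} and Jukna and
Schnitger~\cite{Jukna} proved exponential lower bounds for variants strengthened by dominance and
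memoization.

A more powerful rule is to decompose along a {\em general disjunction}
$\pi x\le\pi_0\vee\pi x\ge\pi_0+1$ with integer $\pi$ and $\pi_0$. It solves the examples of Jeroslow and
Finkelshtein at once. Krishnamoorthy and Pataki~\cite{KrishnaPataki} and Yang, Boland and
Savelsbergh~\cite{Yang} showed its advantage on special classes of knapsack problems. Beame et
al.~\cite{Beame} studied it as a proof system. Dadush and Tiwari~\cite{Dadush} and Dey, Dubey and
Molinaro~\cite{Dey} found Boolean programs with exponentially many constraints for which it still needs
about $2^n$ steps, and Gl\"aser and Pfetsch~\cite{Glaser} obtained bounds $2^{n^{\Omega(1)}}$ for programs
of polynomial size. Basu et al.~\cite{Basu} proved that Jeroslow's example requires $\Omega(2^{n/(2k)})$ steps if
each disjunction contains at most $k\le n/2$ variables. We are not aware of any earlier result showing that general
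disjunctions lower the exponent in the worst case of~(\ref{eq:ssum}).

In this paper we show that they do, and we determine how many variables a disjunction must contain for this.
Every knapsack problem is solved in $O(n2^{n/2})$ steps (Theorem~\ref{th:knap}). Every Boolean program with
$O(n)$ constraints has a tree exponentially smaller than $2^n$ (Theorem~\ref{th:general}).
On the other hand, disjunctions with $o(n)$ variables require $2^{n-o(n)}$ steps for some
problems~(\ref{eq:ssum}), even if all valid inequalities with that many variables are given for free
(Theorem~\ref{th:lower}). As in~\cite{Beame,Dadush,Dey}, a disjunction need not cut off the
optimum of the current relaxation.

The upper bounds rest on known algorithms: the meet-in-the-middle method of Horowitz and Sahni~\cite{HS} and
the divide-and-conquer methods of Bentley~\cite{Bentley}, Impagliazzo et al.~\cite{ILPS} and Chan~\cite{Chan}.
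These algorithms work with exponentially large tables, whereas a subproblem consists only of linear
inequalities in the original variables, and different branches share nothing. Our contribution is to show that
the tables can be stored and updated in such inequalities. Outside the Branch-and-Bound framework, algorithms
for subset sum with exponent below $1/2$ have recently appeared~\cite{LiYe,OpenAI}; we do not improve on their
running times.

\section{Preliminaries}
\label{sec:pre}

We write $B^n=\{0,1\}^n$, denote scalar products by juxtaposition, and take logarithms to the base~2.
A {\em Boolean program} is a problem
\begin{equation}
\label{eq:bp}
\mbox{maximize } px\quad\mbox{subject to } a_jx\le b_j\ (j=1,\dots,m),\quad x\in B^n,
\end{equation}
with integer data and $n\ge2$. Let $f^*$ be its optimal value, with $f^*=-\infty$ if it is infeasible.
The {\em knapsack problem} has a single constraint $wx\le C$ and positive data. For $p=w$ it
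is~(\ref{eq:ssum}).

A {\em subproblem} is obtained from~(\ref{eq:bp}) by adding finitely many linear inequalities. Its
{\em relaxation} is the set of points of $[0,1]^n$ that satisfy all its constraints. A subproblem is
{\em terminal} if its relaxation contains no point with $px>f^*$. The {\em decomposition} of a subproblem
along a disjunction $\pi x\le\pi_0\vee\pi x\ge\pi_0+1$, where $\pi$ and $\pi_0$ are integral, consists of the
two subproblems obtained by adding one of these inequalities. A vector is {\em $k$-sparse} if it has at most
$k$ nonzero components. We apply the same word to inequalities and disjunctions.

A {\em Branch-and-Bound tree} is obtained from the original problem by successive decompositions and has only
terminal leaves. Its {\em size} is the number of nodes, which is $2t+1$ for $t$ decompositions. If an optimal
solution is required to appear as a leaf, it suffices to fix the variables one by one in a leaf that contains
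it. This adds at most $2n$ nodes, which we ignore.

We say that a subproblem is {\em closed at cost $t$} if at most $t$ decompositions reduce it to terminal
subproblems. An integer inequality $\pi x\ge\pi_0$ is {\em derived at cost $t+1$} in a subproblem $P$ if we
decompose $P$ along $\pi x\le\pi_0-1\vee\pi x\ge\pi_0$ and close the first subproblem at cost~$t$. The work then
continues in the second subproblem, where the derived inequality is available to all later steps.
This device is used in~\cite{Beame} to simulate cutting planes.

Put $h=\lceil n/2\rceil$ and divide the variables into two {\em blocks}, $x=(y,z)$, with $y$ of length~$h$.
We state the next notions for the block~$y$; they apply equally to~$z$. For a binary word $\alpha$ of
length at most $h$, let
\[
\delta_\alpha(y)=\sum_{i:\,\alpha_i=0}y_i+\sum_{i:\,\alpha_i=1}(1-y_i).
\]
On the unit cube $\delta_\alpha(y)\ge0$, with equality exactly when $y$ begins with~$\alpha$.

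\begin{utv}
\label{utv:cond}
Let $a$ be an integer vector and let $R>\|a\|_1$, $M\ge2R$ and $\mu\le R$ be integers. Suppose that the
subproblem obtained from $P$ by adding $\delta_\alpha(y)\le0$ and $ay\le\mu-1$ can be closed at cost~$t$.
Then $ay+M\delta_\alpha(y)\ge\mu$ can be derived in $P$ at cost $t+2$.
\end{utv}
{\bf Proof.} We must close the subproblem with $ay+M\delta_\alpha(y)\le\mu-1$. Since $ay>-R$ on the cube, we have
$\delta_\alpha(y)<1$ on its relaxation. Decompose it along $\delta_\alpha\le0\vee\delta_\alpha\ge1$, omitting this
step if $\alpha$ is empty. The second subproblem has an empty relaxation, and the first has the same
relaxation as the subproblem in the hypothesis.~$\Box$

A subproblem is {\em confined} to a set $X\subseteq B^h$ if $\delta_\alpha(y)\ge1$ holds on its relaxation for
every word $\alpha$ that is not a prefix of a tuple from~$X$. Every subproblem is confined to~$B^h$.
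A subproblem confined to the empty set has an empty relaxation.

\begin{utv}
\label{utv:conf}
Let $P$ be confined to a nonempty set $X$.
\begin{enumerate}
\item At most $h|X|$ decompositions reduce $P$ to terminal subproblems and, for each tuple of~$X$, one
subproblem in which $y$ is fixed to this tuple. Hence any integer inequality in $y$ that holds on $X$ can be
derived at cost $h|X|+1$.
\item Suppose that $P$ contains an inequality in $y$, and let $X'$ be the set of tuples of $X$ satisfying it.
Then inequalities that confine $P$ to $X'$ can be derived at total cost $2h|X|$.
\end{enumerate}
\end{utv}
{\bf Proof.} For the first part, decompose along $y_1,y_2,\dots$ in turn, and stop when the fixed values do not
form a prefix of a tuple from~$X$. At that moment the relaxation is empty. There is one decomposition
for each proper prefix of a tuple from~$X$.

For the second part, consider the nonempty words $\alpha$ that are prefixes of tuples from $X$ but not of
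tuples from $X'$. There are at most $h|X|$ of them. In order of decreasing length, derive
$\delta_\alpha(y)\ge1$ for each. If $\alpha$ has length $h$, the condition $\delta_\alpha\le0$ contradicts the
given inequality. Otherwise we decompose along the next variable, and the two subproblems contradict
$\delta_{\alpha0}\ge1$ and $\delta_{\alpha1}\ge1$, which are already available. Each derivation costs at most~2.
If $X'$ is empty, we end with $y_1\ge1$ and $y_1\le0$, so the relaxation is empty.~$\Box$

\section{The Branch-and-Bound Algorithm}
\label{sec:bnb}

In this section we consider the knapsack problem. Write $p=(p',p'')$ and $w=(w',w'')$ according to the blocks,
and put $R=1+\sum_i(p_i+w_i)$ and $M=2R^2$.

The algorithm keeps sets $X\subseteq B^h$ and $Y\subseteq B^{n-h}$ of values of the blocks that have not yet
been excluded. For the first block put $a=-p'$. For a word $\alpha$, let $\mu_\alpha$ be the minimum of $ay$ over
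the tuples $y\in X$ with prefix~$\alpha$, and let $\mu_\alpha=R$ if there are none. The
{\em bounding inequality} of $\alpha$ is
\begin{equation}
\label{eq:bound}
ay+M\delta_\alpha(y)\ge\mu_\alpha .
\end{equation}
The bounding inequalities of the second block are defined in the same way from $Y$ and $a=w''$.
For a word that is shorter than its block we have $\mu_\alpha=\min(\mu_{\alpha0},\mu_{\alpha1})$. So the numbers
$\mu_\alpha$ form a tournament tree, and the removal of a tuple affects only its prefixes.

\medskip
{\bf\underline{Sweeping algorithm}}

{\bf Step 1.} Put $X=B^h$ and $Y=B^{n-h}$. The current subproblem is the original problem, and the incumbent
solution is the zero tuple.

{\bf Step 2.} If $X$ or $Y$ is empty, stop. Otherwise choose $y^\circ\in X$ with the largest profit $p'y^\circ$ and
$z^\circ\in Y$ with the smallest weight $w''z^\circ$. Put $x^\circ=(y^\circ,z^\circ)$.

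{\bf Step 3.} There are two cases.
\begin{itemize}
\item If $wx^\circ>C$, remove $y^\circ$ from $X$.
\item If $wx^\circ\le C$, make $x^\circ$ the incumbent solution if it is better, and remove $z^\circ$ from $Y$.
\end{itemize}

{\bf Step 4.} In the current subproblem, derive the new bounding inequalities for all prefixes of the removed tuple,
from the tuple itself down to the empty word. Return to Step~2.

\begin{utv}
\label{utv:sweep}
Whenever Step~2 is entered, all bounding inequalities hold on the relaxation of the current subproblem.
Step~4 can be performed at cost $3h+2$. When the algorithm stops, the current subproblem is terminal and the
incumbent solution is optimal.
\end{utv}
{\bf Proof.} Initially~(\ref{eq:bound}) holds on the whole cube. Indeed, replacing the first coordinates of a point
by $\alpha$ changes $ay$ by at most $R\delta_\alpha(y)$, and the resulting value is at least~$\mu_\alpha$.

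Suppose that the bounding inequalities hold at Step~2. Those of the empty words state that
\begin{equation}
\label{eq:roots}
p'y\le p'y^\circ,\qquad w''z\ge w''z^\circ .
\end{equation}
In the first case of Step~3, fixing $y=y^\circ$ gives $wx\ge wx^\circ>C$, so the relaxation becomes empty.
In the second case, fixing $z=z^\circ$ gives $px\le px^\circ\le f^*$. In both cases fixing the removed tuple
gives a terminal subproblem. By Proposition~\ref{utv:cond}, the bounding inequality of this tuple, with right-hand
side~$R$, is derived at cost~2.

Now let $\alpha$ be a proper prefix of the removed tuple, say in the block~$y$, and suppose that the current
inequalities of $\alpha0$ and $\alpha1$ are available. Add $\delta_\alpha(y)\le0$ and $ay\le\mu_\alpha-1$, and
decompose along the variable that follows~$\alpha$. In the two subproblems we have $ay\ge\mu_{\alpha0}$ and
$ay\ge\mu_{\alpha1}$ respectively, so both relaxations are empty. By Proposition~\ref{utv:cond}, the
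inequality of $\alpha$ is derived at cost~3. There are at most $h$ proper prefixes.

When one of the sets is empty, the inequality of its empty word has right-hand side $R$ and has no solutions in the
cube. Finally, every leaf either has an empty relaxation or is bounded by the value of an incumbent solution.
Every feasible solution belongs to a leaf, so the last incumbent is optimal.~$\Box$

The algorithm does not need to know $f^*$. It stores $O(2^{n/2})$ numbers $\mu_\alpha$, and each pass takes
polynomial time, because the proof gives an explicit reason for discarding each leaf.

\section{Properties of sets of binary tuples}
\label{sec:binary}

The statements of this section do not involve the Branch-and-Bound method. The first subsection is used for
programs with many constraints, and the second for the lower bound.

\subsection{Partitions of products}

A {\em test} is an integer inequality $g'y+g''z\ge\tau$. A family of tests {\em covers} a product
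$X\times Y\subseteq B^h\times B^{n-h}$ if every pair in it satisfies at least one of the tests.
To {\em quarter} $X\times Y$ means to divide each of $X$ and $Y$ into two parts by an integer linear inequality,
which gives four products. If $X$ is ordered by the value of $gy$, and ties are broken by the value of
$\sum_i2^{i-1}y_i$, then any initial segment is cut off by an inequality for the form
$2^hgy+\sum_i2^{i-1}y_i$. We use only divisions of this kind.

A {\em scheme} for a given family of tests partitions a product by successive quarterings. Its {\em cost} is the sum of
$|X|+|Y|$ over the quartered products, plus the sum of $|X||Y|$ over the final products that are not covered by
a single test. The next lemma is Bentley's method~\cite{Bentley}. The one after it uses the uneven divisions of
\cite{ILPS,Chan}. We prove them in the form that we need.

\begin{lem}
\label{lem:few}
If $d$ tests cover $B^h\times B^{n-h}$, there is a scheme of cost at most $2^{h+1}\binom{h+1+d}{d}$.
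\end{lem}
{\bf Proof.} Let $T(r,j)$ be the least cost that suffices for every product with $|X|+|Y|\le2^r$ covered by
$j$ tests. If $r=0$ or $j=0$, the product is empty and $T(r,j)=0$. Otherwise take one of the tests. Give $y\in X$ the
key $g'y$ and $z\in Y$ the key $\tau-g''z$. Sort all these tuples together by key, placing $Y$ before $X$ at equal keys
and breaking the remaining ties as above. A pair satisfies the test exactly when $z$ precedes~$y$.

Cut the list in the middle. Let $X_1,Y_1$ form its first half and $X_2,Y_2$ its second half. The test covers
$X_2\times Y_1$. No pair of $X_1\times Y_2$ satisfies it, so the other $j-1$ tests cover that product. Therefore
\[
T(r,j)\le2^r+2T(r-1,j)+T(r,j-1).
\]
For $t(r,j)=1+2^{-r}T(r,j)$ this gives $t(r,j)\le t(r-1,j)+t(r,j-1)$, so $t(r,j)\le\binom{r+j}{j}$.
Take $r=h+1$ and $j=d$.~$\Box$

\begin{lem}
\label{lem:many}
There is an absolute constant $\gamma_0>0$ with the following property. If $d=cn$ tests cover $B^h\times B^{n-h}$,
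where $1\le c\le2n$, there is a scheme of cost $O\bigl(2^{\,n-\gamma_0n/(c\log^22c)}\bigr)$.
\end{lem}
{\bf Proof.} We may assume that $n$ is large. Put
\[
\beta=\frac1{2^{13}c\log2c},\qquad \ell=\log\frac1\beta,\qquad
\sigma=\frac{\beta}{12\ell},\qquad \Lambda=\frac1{1-2\beta^2}.
\]
Then $\ell\le15\log2c$, so $384c\beta\ell\le1$. Hence $\Lambda^d\le2^{4\beta^2d}\le2^{\sigma n/8}$.

Call $A=|X||Y|/2^n$ the area of a product. With each product we keep a list of $j$ tests covering it, and we give it
the potential $A^{1-\sigma}\Lambda^j$. A product is quartered if its area exceeds $2^{-n/4}$, unless it has been
{\em discarded} as described below. For such a product $|X|,|Y|\ge2^{n/4-1}\ge1/\beta$. Take a test from the list.
Let $X^+$ consist of the last $\lceil\beta|X|\rceil$ tuples in the order given by $g'$, and let $X^-=X\setminus X^+$.
Define $Y^+$ and $Y^-$ in the same way from~$g''$. The fractions $\xi=|X^+|/|X|$ and $\eta=|Y^+|/|Y|$ lie in
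$[\beta,2\beta]$.

Since $\xi^{-\sigma}\le2^{\sigma\ell}\le1+\sigma\ell$ and $(1-\xi)^{1-\sigma}\le1-\xi+\sigma\xi$, we have
\[
\xi^{1-\sigma}+(1-\xi)^{1-\sigma}\le1+\sigma\xi(\ell+1)\le1+\beta^2/3,
\]
and the same holds for~$\eta$. So if all four products kept the old list, their total potential would be at most
$1+\beta^2$ times the old potential. Now apply the test to the first tuples of $X^+$ and~$Y^+$.
\begin{itemize}
\item If they satisfy it, the test covers $X^+\times Y^+$. We discard this product and drop its potential, which is
at least $\beta^2$ times the old potential.
\item If they do not, no pair of $X^-\times Y^-$ satisfies the test. We remove the test from the list of this
product. Its potential was at least half of the old potential and is multiplied by $1-2\beta^2$.
\end{itemize}
In both cases the total potential does not increase, so it is always at most $\Lambda^d$. A final product that is
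not discarded has area at most $2^{-\sigma n/4}$ times its potential. Hence these products have total area at most
$2^{-\sigma n/8}$.

Each of the four parts has at most $1-\beta$ times the area of the quartered product. So the quartered products lie on at
most $n/\beta$ levels, and each level contains at most $2^{n/4}$ of them. The cost is at most
$(n/\beta)2^{n/4+h+1}+2^{n-\sigma n/8}$. It remains to note that $1/\beta=O(n\log n)$ and
$\sigma=\Omega(1/(c\log^22c))$.~$\Box$

\subsection{Splitting of vectors}

Let $Z\subseteq B^n$ be nonempty. A vector $v$ is {\em constant on $Z$} if $vx$ has the same value for all $x\in Z$.
Fix $k$. We say that a vector {\em splits on $Z$} if it is a linear combination of $k$-sparse vectors, each of which
is constant on~$Z$. We denote by $\dim Z$ the dimension of the affine hull of $Z$, so that $|Z|\le2^{\dim Z}$.
The restriction of a vector $x$ to a set $I$ of indices is denoted by~$x_I$.

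\begin{lem}
\label{lem:split}
Let $\sqrt n\le k\le n$, and suppose that $\varepsilon=4\sqrt{(k/n)\log(2n/k)}$ is at most~1. Put
$q=\lceil\varepsilon n\rceil$. There is a vector $u\in\{1,\dots,2^q\}^n$ that does not split on any set of
$2^{5\varepsilon n}$ or more tuples.
\end{lem}
{\bf Proof.} Call $u$ {\em bad} if it splits on such a set. We describe a random process that does not depend on~$u$
and show that, for every bad $u$, it has a fair chance of finding a large set on which $u$ is constant. For a random
$u$ this chance will be much smaller.

{\em The blind process.} Start with $U=B^n$ and choose a number of rounds uniformly from $\{0,\dots,n\}$.
In each round choose uniformly a set $I$ of $k$ indices, a pair of integers $0\le i<j\le k$, and $j$ independent tuples
$x^1,\dots,x^j\in U$. Put
\begin{equation}
\label{eq:flag}
G_0=\emptyset,\qquad G_l=\{x\in U:\ x_I\mbox{ lies in the affine hull of }x^1_I,\dots,x^l_I\},
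\end{equation}
and replace $U$ by $G_j\setminus G_i$. Stop if $U$ becomes empty. The {\em record} of a run is the sequence of the
choices $(I,i,j,x^1,\dots,x^j)$ in all its rounds. A run {\em succeeds for $u$} if at the end
$|U|\ge2^{\varepsilon n}$ and $u$ is constant on~$U$.

If $|U|\ge2^{\varepsilon n}$, constancy on $U$ imposes at least $\varepsilon n$ independent linear conditions on~$u$.
So for $u$ uniform in $\{1,\dots,2^q\}^n$ and independent of the run,
\begin{equation}
\label{eq:blind}
\Pr(\mbox{the run succeeds for }u)\le2^{-q\varepsilon n}\le2^{-\varepsilon^2n^2}.
\end{equation}

{\em The guided process.} Fix a bad $u$ and a set $Z_0$ with $|Z_0|\ge2^{5\varepsilon n}$ on which it splits.
Put $\lambda=\varepsilon/2$ and $L=\lceil\varepsilon^{-1}\log(2/\varepsilon)\rceil$. Then
\begin{equation}
\label{eq:param}
1-\lambda\ge2^{-\varepsilon},\qquad \lambda^{1/L}\ge2^{-\varepsilon},\qquad
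L^2\le\frac{n}{4k}\log\frac{2n}k\le\frac k4\log\frac{2n}k .
\end{equation}
The guided process keeps nonempty sets $Z\subseteq U$, starting from $Z=Z_0$ and $U=B^n$. All choices that are not
declared random are made by a fixed rule. A round has three parts.

(a) As long as some $Z'\subseteq Z$ satisfies $|Z'|\ge\lambda|Z|$ and $\dim Z'\le\dim Z-L$, replace $Z$ by~$Z'$.
After that, if every $k$-sparse vector that is constant on $Z$ is constant on $U$, the process stops.

(b) Otherwise take a $k$-sparse vector $v$ that is constant on $Z$ but not on $U$, and a set $I$ of $k$ indices
containing its support. Let $F$ be the affine hull of $\{x_I:x\in Z\}$, let $t=\dim F+1\le k$, and let
$H=\{x\in U:x_I\in F\}$. Then $Z\subseteq H$, and $\dim H<\dim U$ because $v$ is constant on~$H$. For
$l=0,\dots,t-1$ choose $x^{l+1}$ uniformly at random from $H\setminus G_l$, where $G_l$ is given by~(\ref{eq:flag}).
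These sets are nonempty, and $G_0\subset G_1\subset\dots\subset G_t=H$. The numbers
$\theta_l=|H\setminus G_l|/|U|$ decrease with~$l$.

Put $s=\max(0,t-L)$ and $\theta=\theta_s$. We have $|Z\cap G_s|<\lambda|Z|$. This is clear for $s=0$. For $s>0$ the
tuples $x^1_I,\dots,x^s_I$ span an affine subspace of codimension $L$ in $F$. Its preimage in the affine hull of $Z$ also has
codimension~$L$, so the claim follows from part~(a).

(c) For $e=0,1,\dots$ let $E_e$ be the union of the layers $G_{l+1}\setminus G_l$ over those $l$ with $s\le l<t$ and
$2^{-(e+1)L}\theta<\theta_l\le2^{-eL}\theta$. The sets $E_e$ partition $H\setminus G_s$. Since
$\sum_e(1-\lambda)\lambda^e=1$, there is an $e$ with
\begin{equation}
\label{eq:keep}
|Z\cap E_e|\ge(1-\lambda)^2\lambda^e|Z|.
\end{equation}
The corresponding values of $l$ form an interval $i\le l<j$. Thus $E_e=G_j\setminus G_i$ and
\begin{equation}
\label{eq:drop}
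|E_e|\le\theta_i|U|\le2^{-eL}\theta|U|.
\end{equation}
Record $(I,i,j,x^1,\dots,x^j)$, and replace $U$ by $E_e$ and $Z$ by $Z\cap E_e$.

{\em Every guided run succeeds.} Each completed round lowers $\dim U$, so there are at most $n$ of them. The set $U$ stays
nonempty, so~(\ref{eq:drop}) gives
\begin{equation}
\label{eq:budget}
\prod\theta\ge2^{-n},\qquad \sum e\le n/L,
\end{equation}
where the product and the sum run over the rounds. Part~(a) makes at most $n/L$ replacements in the whole run.
By~(\ref{eq:param}), (\ref{eq:keep}) and~(\ref{eq:budget}), at the end
\[
|U|\ge|Z|\ge\lambda^{2n/L}(1-\lambda)^{2n}|Z_0|\ge2^{\varepsilon n}.
\]
A $k$-sparse vector constant on $Z_0$ is constant on $Z$, and hence on the final~$U$. So $u$ is constant on~$U$.

{\em Comparison of the processes.} Fix a record produced by the guided process. For the given $u$ and $Z_0$ it determines
$U$, $Z$, $\theta$ and $e$ in every round. Given the earlier rounds, the guided process draws the recorded tuples
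$x^1,\dots,x^j$ with probability
\[
|U|^{-j}\prod_{l<j}\theta_l^{-1}\le|U|^{-j}\,\theta^{-k}\,2^{(e+1)L^2}.
\]
Here we used $\theta_l\ge\theta$ for $l<s$, and $\theta_l>2^{-(e+1)L}\theta$ for the at most $L$ indices $s\le l<j$.
The blind process makes the recorded choices of this round with probability at least
$\binom nk^{-1}k^{-2}|U|^{-j}$. By~(\ref{eq:budget}), the probability of the whole record in the guided process is at
most $D$ times its probability in the blind process, where
\[
D=(n+1)\left(\binom nk k^2\right)^{n}2^{kn+2L^2n}.
\]
Summing over the records, we see that the blind process succeeds for every bad $u$ with probability at least $1/D$.
By~(\ref{eq:blind}), the fraction of bad vectors is at most $D2^{-\varepsilon^2n^2}$. Finally,
(\ref{eq:param}) and $\binom nk\le(3n/k)^k$ give
\[
\log D\le7nk\log(2n/k)<16nk\log(2n/k)=\varepsilon^2n^2 ,
\]
so some vector is not bad.~$\Box$

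The next lemma turns approximate splitting into exact splitting.

\begin{lem}
\label{lem:round}
Put $K=n^2(n!)^{n+2}+1$, and let $u$ be an integer vector. Suppose that $Ku=v_1+\dots+v_r$, where $r\le n$ and the $v_l$ are
real $k$-sparse vectors with $|v_l(x-x')|\le1$ for all $x,x'\in Z$. Then $u$ splits on~$Z$.
\end{lem}
{\bf Proof.} Let $V$ be the space of vectors that split on $Z$. For each set $I$ of $k$ indices, the vectors supported on $I$
and constant on $Z$ are the solutions of a linear system with coefficients $0,\pm1$. By Cramer's rule $V$ has an
integer basis with entries at most $n!$ in absolute value. By the same rule its orthogonal complement has an integer
basis with entries at most $(n!)^{n+1}$ in absolute value.

Suppose that $u\notin V$, and take a vector $\varphi$ of the latter basis with $u\varphi\ne0$. Let $I$ be a set of $k$
indices containing the support of~$v_l$. The vector $\varphi_I$ is orthogonal to every vector of $\mathbb R^I$ that is
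orthogonal to all the differences $(x-x')_I$, $x,x'\in Z$. So it is a linear combination of at most $k$ linearly
independent differences. By Cramer's rule the coefficients are at most $n!\,\|\varphi\|_\infty$ in absolute value.
Hence $|v_l\varphi|\le n(n!)^{n+2}$ for each $l$, and $K\le|Ku\varphi|\le K-1$, a contradiction.~$\Box$

\section{The complexity bounds}
\label{sec:compl}

We begin with the upper bounds. In Theorems \ref{th:knap} and~\ref{th:general} all coefficients of the disjunctions have
length polynomial in the length of the input, and the constants in the $O$-notation are absolute.

\begin{teor}
\label{th:knap}
Every knapsack problem with $n$ variables, and in particular every subset sum problem, has a Branch-and-Bound tree
of size $O(n2^{n/2})$ with $\lceil n/2\rceil$-sparse disjunctions. For $1\le k\le n/2$ it has a tree of size
$O(k2^{n-k})$ with $k$-sparse disjunctions.
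\end{teor}
{\bf Proof.} Each pass of the sweeping algorithm removes a tuple. By Proposition~\ref{utv:sweep}, the algorithm makes at most
$(3h+2)(2^h+2^{n-h})$ decompositions, and each disjunction involves one block only.

For the second statement, first decompose completely along $n-2k$ variables. In each of the $2^{n-2k}$ subproblems run the
algorithm on the remaining two blocks of $k$ variables, appending the fixed values to~$x^\circ$. The proof of
Proposition~\ref{utv:sweep} is unchanged. The total number of decompositions is at most
$2^{n-2k}\bigl(1+(3k+2)2^{k+1}\bigr)$.~$\Box$

The same construction gives a bound for cutting planes. Following Balas, Ceria and Cornu\'ejols~\cite{BCC}, call an
inequality a {\em lift-and-project cut} for a polytope in $[0,1]^n$ if, for some $i$, it holds on the intersections of
the polytope with both $x_i=0$ and $x_i=1$.

\begin{sled}
\label{sled:lap}
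For every knapsack problem, the polytope $\{x\in[0,1]^n: wx\le C,\ px\ge f^*+1\}$ can be made empty by $O(n2^{n/2})$
successive lift-and-project cuts.
\end{sled}
{\bf Proof.} Follow the sweeping algorithm. In the first case of Step~3, (\ref{eq:roots}) and $wx\le C$ imply
$w'y\le w'y^\circ-1$. In the second case, (\ref{eq:roots}) and $px\ge f^*+1$ imply $p''z\ge p''z^\circ+1$. In both cases
$\delta_\alpha\ge1/R$ for the removed tuple~$\alpha$. Since $M=2R^2$, its new bounding inequality already holds.
For a proper prefix $\alpha$, the inequalities of $\alpha0$ and $\alpha1$ imply that of $\alpha$ at both values of the
next variable. So it is a lift-and-project cut.~$\Box$

\begin{teor}
\label{th:general}
Every Boolean program~(\ref{eq:bp}) has a Branch-and-Bound tree with $\lceil n/2\rceil$-sparse disjunctions of size
\[
O\left(n\,2^{n/2}\binom{\lceil n/2\rceil+m+2}{m+1}\right),
\]
which is $2^{n/2+o(n)}$ for $m=o(n)$. If $m\ge n$, it also has such a tree of size
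\[
O\left(n\,2^{\,n-\gamma n^2/(m\log^2(2m/n))}\right),
\]
where $\gamma>0$ is an absolute constant.
\end{teor}
{\bf Proof.} Take the tests $a_jx\ge b_j+1$ for $j=1,\dots,m$ and, if $f^*$ is finite, the test $-px\ge-f^*$. They cover
$B^h\times B^{n-h}$. A subproblem is terminal if one of the tests holds on its whole relaxation. We show that a scheme of
cost $T$ gives a tree of size $O(n(T+2^{n/2}))$.

To each product $X\times Y$ of the scheme we attach a subproblem confined to $X$ and to~$Y$. A quartering is performed by three
decompositions, followed by Proposition~\ref{utv:conf}(2) in each of the four subproblems. This costs $O(n(|X|+|Y|))$.
An empty final product has a terminal subproblem. If a nonempty final product is covered by a single test, we use
Proposition~\ref{utv:conf}(1) to derive
\[
g'y\ge\min_{\bar y\in X}g'\bar y,\qquad g''z\ge\min_{\bar z\in Y}g''\bar z .
\]
Their sum implies the test, so the subproblem becomes terminal. The cost $O(n(|X|+|Y|))$ is charged to the parent product,
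or to the term $2^{n/2}$ if there is no parent. For any other final product, we apply Proposition~\ref{utv:conf}(1) to both
blocks at cost $O(n|X||Y|)$. This fixes all variables, and a subproblem with all variables fixed is terminal.

The first bound now follows from Lemma~\ref{lem:few}. The second follows from Lemma~\ref{lem:many} if $m\le n^2$, and from
complete enumeration if $m>n^2$.~$\Box$

Any number of equations can be counted as two constraints in Theorem~\ref{th:general}. Indeed, a system $\psi_l(x)=0$ with
integer coefficients has the same Boolean solutions as its consequence $\sum_lN^l\psi_l(x)=0$, where the integer $N$ exceeds all
$|\psi_l|$ on the cube.

We prove the lower bound for a stronger method. In a {\em strengthened $k$-sparse tree} all disjunctions are $k$-sparse.
At each node we may add, at no cost, any finite set of $k$-sparse inequalities that hold for all feasible solutions of the
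subproblem. A leaf is only required to satisfy $px<f^*+1$ on its relaxation. The coefficients are unrestricted.

\begin{teor}
\label{th:lower}
For $\sqrt n\le k\le n$ there is a subset sum problem with $n$ variables and weights of $O(n^2\log n)$ bits for which every
strengthened $k$-sparse tree has at least
\[
2^{\,n-28\sqrt{nk\log(2n/k)}}
\]
leaves.
\end{teor}
{\bf Proof.} Define $\varepsilon$ as in Lemma~\ref{lem:split}. The bound equals $2^{n-7\varepsilon n}$, so we may assume that
$\varepsilon\le1$. Take $u$ from Lemma~\ref{lem:split} and $K$ from Lemma~\ref{lem:round}. Let $c$ be the most frequent value of
$ux$ on $B^n$, and put $w=Ku$ and $C=Kc+1$. Then $f^*=Kc$. The set $Z^*$ of optimal solutions satisfies
\[
|Z^*|\ge\frac{2^n}{n2^q+1}\ge\frac{2^{n-\varepsilon n}}{4n}.
\]
Every tuple of $Z^*$ belongs to the relaxation of some leaf.

Fix a leaf. Let $Q$ be the polytope defined by all its constraints except $wx\le C$; all of them are $k$-sparse.
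Suppose that $Z=Q\cap Z^*$ is nonempty. If $Q$ contained a point with $wx\ge C$, then by convexity it would contain a point
with $wx=C=f^*+1$, which is not allowed at a leaf. So a maximizer $x^0$ of $wx$ over $Q$ satisfies $wx^0<f^*+1$.

By linear programming duality and Carath\'eodory's theorem, $w=v_1+\dots+v_r$ with $r\le n$, where each $v_l$ is a nonnegative
multiple of the outer normal of a constraint of $Q$ that is tight at~$x^0$. For $x\in Z$ the numbers $v_l(x^0-x)$ are nonnegative,
and their sum is $wx^0-f^*<1$. Hence $|v_l(x-x')|\le1$ for $x,x'\in Z$. By Lemma~\ref{lem:round}, $u$ splits on~$Z$, and so
$|Z|<2^{5\varepsilon n}$.

The number of leaves is therefore at least $2^{n-6\varepsilon n}/(4n)$. This is at least $2^{n-7\varepsilon n}$, because
$\varepsilon n\ge4\sqrt n\ge\log4n$.~$\Box$

\begin{sled}
\label{sled:threshold}
Let $k=k(n)\ge1$. The following conditions are equivalent:
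\begin{enumerate}
\item there is $\varepsilon>0$ such that, for all large $n$, every subset sum problem with $n$ variables has a Branch-and-Bound
tree with $k$-sparse disjunctions of size at most $2^{(1-\varepsilon)n}$;
\item $k=\Omega(n)$.
\end{enumerate}
\end{sled}
{\bf Proof.} The second condition implies the first by Theorem~\ref{th:knap}. If $k/n\to0$ along a subsequence, then
Theorem~\ref{th:lower}, applied with $\max(k,\lceil\sqrt n\rceil)$, gives the lower bound $2^{n-o(n)}$ along it.~$\Box$

\section{Comparison of bounds}
\label{sec:cmp}

The table lists the bounds on the size of the smallest tree for the worst subset sum problem with $n$ variables.

\begin{center}
{\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Variables in a disjunction & Type & Formula & Source\\
\hline
$1$ & exact & $2\binom{n+1}{\lfloor n/2\rfloor+1}-1$ & \cite{Finkel,Grish}\\
\hline
$k\le n/2$ & lower & $\Omega(2^{n/(2k)})$ & \cite{Basu}\\
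\hline
$k\ge\sqrt n$ & lower & $2^{\,n-28\sqrt{nk\log(2n/k)}}$ & Theorem~\ref{th:lower}\\
\hline
$k\le n/2$ & upper & $O(k2^{n-k})$ & Theorem~\ref{th:knap}\\
\hline
$\lceil n/2\rceil$ or more & upper & $O(n2^{n/2})$ & Theorem~\ref{th:knap}\\
\hline
\end{tabular}
}
\end{center}

For $k=n/\log n$ the bound of~\cite{Basu} is only of order $\sqrt n$, while Theorem~\ref{th:lower} gives $2^{n-o(n)}$.
The constant in the upper bound is small. For even $n$ the sweeping algorithm produces at most $(6n+8)2^{n/2}+1$ nodes.
For $n=20$ this is $131073$, against $705431$ in the first line of the table. For $n=60$ the two values are about
$4\cdot10^{11}$ and $5\cdot10^{17}$.

The trees of Theorem~\ref{th:knap} use a fixed partition of the variables into blocks, and each disjunction involves a single block.
Within this class the exponent $n-k$ is exact.

\begin{utv}
\label{utv:blocks}
Fix a partition of the variables into blocks of size at most $k$. There is a subset sum problem for which every tree whose
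disjunctions each involve a single block has at least $2^{n-k}/n$ leaves.
\end{utv}
{\bf Proof.} Let $u$ have the components $1,2,4,\dots$ in each block. The form $ux$ takes at most $n2^k$ values on~$B^n$.
Let $c$ be the most frequent one, and put $w=2u$ and $C=2c+1$. There are at least $2^{n-k}/n$ optimal solutions.

Define the polytope $Q$ of a leaf as in the proof of Theorem~\ref{th:lower}. It is a product over the blocks, and $wx<C$ on $Q$
if $Q$ contains an optimal solution. Two different optimal solutions have different weights in some block. If both lay in $Q$,
we could replace the lighter of these two parts by the heavier and obtain a point of $Q$ with $wx\ge2c+2$. So each leaf contains
at most one optimal solution.~$\Box$

\section{Conclusion}
\label{sec:conc}

The order $2^n/\sqrt n$ of the classical worst-case bound is a consequence of branching on single variables. General disjunctions
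reduce the exponent from $n$ to at most $n/2$ for every knapsack problem, and they give an exponential improvement for every Boolean
program with a linear number of constraints. For the subset sum problem such an improvement is possible exactly when a disjunction
may contain a constant fraction of the variables.

Three questions remain open here. First, we do not know whether the exponent $n/2$ is optimal for unrestricted disjunctions.
The problems in Theorem~\ref{th:lower} give no information about this: like Jeroslow's example, they are solved by the single dense
disjunction $ux\le c\vee ux\ge c+1$. Second, for $k$-sparse disjunctions that are not tied to a fixed partition, our bounds on the saving
in the exponent are about $k$ and $\sqrt{nk\log(2n/k)}$. We conjecture that the worst-case complexity is $2^{n-k+o(n)}$ for all
$k\le n/2$. Third, Theorem~\ref{th:general} gives no saving for $m\ge n^2$. It would be interesting to know whether every Boolean
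program with polynomially many constraints has a tree of size $2^{n-n^{\Omega(1)}}$.

\end{document}
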